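\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\mathrm e}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Feynman--Kac formula and local times for free and matrix Brownian motions}
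\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wschebor obtained the Brownian local time as the limit of the normalized number of crossings of smoothed paths. We determine what becomes of this local time for the free and the Hermitian Brownian motions. The main tool is a Feynman--Kac formula for the free Brownian motion $S$, which gives the distribution of $\int_0^TV(t,S_t)dt$ for every real bounded Borel function $V$. We deduce that $S$ has no local time. At each level $|x|<2$, the occupation density of $[x-\eta,x+\eta]$ up to time $1$ tends to zero in measure, its norm is equivalent to $\frac{\e}{\pi}\sqrt{4-x^2}\log(1/\eta)$, and its spectrum at this scale has an explicit limit built on Lambert's function. For the $N\times N$ Hermitian Brownian motion the local time exists. At the same levels, we prove that its spectrum at scale $\log N$ converges in probability to the same limit, which is carried by an order of $N/\log N$ eigenvalues.
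\end{abstract}

\section{Introduction}

In the 1980s, Wschebor found that the Brownian local time can be recovered from a smooth approximation of the path. Let $W$ be a bilateral linear Brownian motion, let $\varphi$ be a $C^\infty$ probability density with compact support, and set
\begin{equation}\label{smooth}
W_\ve(t)=\frac1\ve\int\varphi\Big(\frac{t-s}{\ve}\Big)W_s\,ds .
\end{equation}

\begin{theorem}[\cite{W85,W92}, see also \cite{Kr}]\label{W}
Let $C_\ve(x)$ be the number of times $t\in[0,1]$ at which $W_\ve(t)=x$. As $\ve\to0$, $\|\varphi\|_2^{-1}\sqrt{\pi\ve/2}\;C_\ve(x)$ converges to the local time of $W$ at $x$. The convergence holds in $L^2$ for fixed $x$, and almost surely after integration against a bounded continuous function of $x$.
\end{theorem}

The almost sure statement comes from Wschebor's law of large numbers for small increments. Donati-Martin and Rouault \cite{DR} extended that law to the free and the Hermitian Brownian motions, for polynomial test functions, and studied its fluctuations. Here we turn to the crossings and local times that motivated it.

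Let $S$ be a free Brownian motion and $\tau$ the trace. The candidate for its local time is the limit of the positive operators
\begin{equation}\label{Leta}
L_\eta(x)=\frac1{2\eta}\int_0^1\one_{[x-\eta,x+\eta]}(S_t)\,dt .
\end{equation}
The time-ordered moments of $S$ are those of a classical Markov process \cite{Bi,BKS}, which is locally a Cauchy process \cite{BW}. This suggests a logarithmic divergence and an exponential limit law, as in the theorems of Kallianpur--Robbins \cite{KR} and Darling--Kac \cite{DK}. However, from order four on, the moments of (\ref{Leta}) contain products which are not time-ordered, and the classical process does not determine them. Quadratic functionals can be diagonalized \cite{Or}, but we know of no earlier formula for the distribution of a general additive functional of $S$.

Our first result, Theorem \ref{FK}, is such a formula. Let $V$ be real, bounded and Borel, let $A=\int_0^TV(t,S_t)dt$, and let $\rho_t$ be the semi-circle law of variance $t$. For non-real $z$,
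\[
\tau\big((z-A)^{-1}\big)=\int g_t\,d\rho_t,\qquad g=\frac1{z-u-v},
\]
where $u(t,y)$ and $v(t,y)$ solve, in integral form,
\begin{equation}\label{system0}
\begin{aligned}
D^+v+V+\int\Big(\frac{v_t(y)-v_t(y')}{y-y'}\Big)^2g_t(y')\rho_t(dy')&=0,\qquad v_T=0,\\
D^-u+V+\int\Big(\frac{u_t(y)-u_t(y')}{y-y'}\Big)^2g_t(y')\rho_t(dy')&=0,\qquad u_0=0 .
\end{aligned}
\end{equation}
Here $D^+$ and $D^-$ are the space-time generators of the classical process and of its time reversal. The solution is obtained by iteration for large $z$, and then by analytic continuation.

For the local time, the exponential law is replaced by the following measure. The map $\lambda(\vartheta)=\frac{\sin\vartheta}{\vartheta}\,\e^{\vartheta\cot\vartheta}$ decreases from $\e$ to $0$ on $(0,\pi)$. Let $\vartheta(\lambda)$ be its inverse and set
\begin{equation}\label{Lambert}
\Lambda(d\lambda)=\frac{\vartheta(\lambda)}{\pi\lambda}\one_{(0,\e)}(\lambda)\,d\lambda,\qquad\text{so that}\quad\int\lambda^k\,\Lambda(d\lambda)=\frac{k^{k-1}}{k!}\quad(k\ge1).
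\end{equation}
This measure represents Lambert's function as a Stieltjes integral \cite{KJCB}, and the same curve $\lambda(\vartheta)$ appears in \cite{DH}. For $|x|<2$, define a measure $\nu_x$ on $(0,\infty)$ by
\begin{equation}\label{nu}
\nu_x(F)=\int_{x^2/4}^1\frac{dt}{2t}\int F\Big(\frac{\sqrt{4t-x^2}}{\pi}\,\lambda\Big)\Lambda(d\lambda).
\end{equation}
Let $F$ be continuous with $|F(\lambda)|\le C\lambda$, and put $\sigma=\log(1/\eta)$. Theorem \ref{free} states that, for $|x|<2$ and $\eta\to0$,
\[
\sigma\,\tau\big(F(L_\eta(x)/\sigma)\big)\to\nu_x(F),\qquad \|L_\eta(x)\|\sim\frac\e\pi\sqrt{4-x^2}\;\sigma .
\]
In particular $L_\eta(x)$ tends to zero in measure although its trace has a positive limit, and $S$ has no local time.

The $N\times N$ Hermitian Brownian motion does have a matrix-valued local time $L^N(x)$. After integration in $x$, it is the limit of the normalized sum of the eigenprojectors at the crossing times. Theorem \ref{matrix} states that, for the same $x$ and $F$,
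\[
\frac{\log N}{N}\Tr F\big(L^N(x)/\log N\big)\to\nu_x(F)\quad\text{in probability.}
\]
Thus almost all the trace of $L^N(x)$ lies in a subspace whose dimension is of order $N/\log N$.

Sec.~\ref{sec:scalar} collects what we need on the scalar Markov process. The Feynman--Kac formula is proved in Sec.~\ref{sec:FK} and applied to the free local time in Sec.~\ref{sec:LT}. Sections \ref{sec:cross} and \ref{sec:N} treat the matrix case, first for fixed $N$ and then for $N\to\infty$. Three explicit computations are postponed to Section \ref{sec:app}.

\section{The scalar case}\label{sec:scalar}

\subsection{Transition operators}

The process $S$ lives in a von Neumann algebra with a faithful normal tracial state $\tau$, and $\F_t$ is the von Neumann algebra generated by $(S_s)_{s\le t}$. We write $\rho_t(y)=(2\pi t)^{-1}\sqrt{(4t-y^2)_+}$ for the density of $\rho_t$, and $\rho_t(f)=\int f\,d\rho_t$. For non-real $\zeta$, set $r_\zeta(y)=(\zeta-y)^{-1}$ and $G_t(\zeta)=\rho_t(r_\zeta)$, so that $\zeta=1/G_t+tG_t$.

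Let $U_n$ be the orthonormal Chebyshev polynomials of $\rho_1$, and $U^t_n(y)=U_n(y/\sqrt t)$. The process $t^{n/2}U_n^t(S_t)$ is a martingale \cite{Bi,BS}. Hence the Markov operators defined for all $s,t$ by $P_{t,s}f(S_t)=\tau(f(S_s)\,|\,S_t)$ satisfy
\begin{equation}\label{Mehler}
P_{t,s}U_n^s=\Big(\frac{s\wedge t}{s\vee t}\Big)^{n/2}U_n^t .
\end{equation}
Since $r_\zeta=\sum_n G_s(\zeta)^{n+1}s^{n/2}U_n^s$, this gives
\begin{equation}\label{char}
P_{t,s}r_\zeta=r_{\zeta-(s-t)G_s(\zeta)}\quad(t\le s),\qquad
P_{t,s}r_\zeta=\frac ts\,r_{\zeta+(t-s)/(sG_s(\zeta))}\quad(t\ge s).
\end{equation}

Fix $0\le t_0<T$. Let $\Omega=\{(t,y):t_0\le t\le T,\ y^2\le4t\}$, with the measure $m=dt\,\rho_t(dy)$. For a function $f$ on $\Omega$ we write $f_t=f(t,\cdot)$. Set $\nabla f(y,y')=\frac{f(y)-f(y')}{y-y'}$ and, for a complex measure $\gamma$,
\[
\Gamma_\gamma(f,h)(y)=\int\nabla f(y,y')\nabla h(y,y')\,\gamma(dy'),\qquad\Gamma_\gamma(f)=\Gamma_\gamma(f,f).
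\]
For a function $g$, $\Gamma_g$ refers to the measure $g_t\rho_t$. We also put $\Gamma(f)=\Gamma_1(f,\bar f)\ge0$. From $\nabla U_n=\sum_{j<n}U_j\otimes U_{n-1-j}$ and Fatou's lemma,
\begin{equation}\label{Dirichlet}
\rho_t(\Gamma(f))\le t^{-1}\sum n|c_n|^2\qquad\text{if } f=\sum c_nU_n^t,
\end{equation}
with equality for polynomials. The generators are $D^\pm=\pm\cX+\cJ$, where
\[
\cX=\partial_t+\frac y{2t}\partial_y,\qquad\cJ f(y)=\mathrm{p.v.}\!\int\frac{f(y')-f(y)}{(y'-y)^2}\rho_t(dy').
\]
Indeed $\cX U_n^t=0$ and $\cJ U_n^t=-\frac n{2t}U_n^t$. The operator $\cJ$ is symmetric in $L^2(\rho_t)$, and $\frac d{dt}\rho_t(f_t)=\rho_t(\cX f)$. Equivalently, $D^+=\partial_t+\cL$ and $D^-=-\partial_t-\frac yt\partial_y+\cL$, with
\begin{equation}\label{defL}
\cL f(y)=\int\frac{f(y')-f(y)-f'(y)(y'-y)}{(y'-y)^2}\rho_t(dy').
\end{equation}
The last expression makes sense for every real $y$.

\subsection{Potentials}

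Define
\[
(\G^+f)_t=\int_t^TP_{t,s}f_s\,ds,\qquad(\G^-f)_t=\int_{t_0}^tP_{t,s}f_s\,ds,\qquad
\|f\|_\pm=\sup_t\big\|(\G^\pm|f|)_t\big\|_{L^\infty(\rho_t)} .
\]
These norms of Kato type define Banach spaces $K_\pm$, and $\|f\|_{L^1(m)}\le\|f\|_\pm\le T\|f\|_\infty$. We set $\|f\|_*=\max(\|f\|_+,\|f\|_-)$.

Let $\mathcal P$ be the class of polynomials in $y$ with coefficients in $C^\infty[t_0,T]$. By (\ref{Mehler}), $\G^\pm$ preserves $\mathcal P$, and $D^\pm\G^\pm f=-f$ on $\mathcal P$. Moreover
\begin{equation}\label{Dynkin}
F=-\G^\pm D^\pm F
\end{equation}
if $F\in\mathcal P$ vanishes at time $T$ (sign $+$) or at time $t_0$ (sign $-$). By approximation, (\ref{Dynkin}) extends to smooth $F$.

\begin{lemma}\label{energy}
If $f\in K_\pm$ and $v=\G^\pm f$, then
\[
\|v\|_\infty\le\|f\|_\pm,\qquad\|\Gamma(v)\|_\pm\le2\|f\|_\pm^2,\qquad\|\Gamma(v)\|_{L^1(m)}\le2\|f\|_\pm\|f\|_{L^1(m)} .
\]
\end{lemma}

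\begin{proof}
The first bound is clear. For $f\in\mathcal P$ we have $D^\pm|v|^2=\Gamma(v)-2\re(\bar vf)$, so (\ref{Dynkin}) gives $\G^\pm\Gamma(v)\le2\G^\pm|vf|$. By Fatou's lemma, this inequality passes to bounded $f$, which are bounded a.e. limits of polynomials, and then to $f\in K_\pm$ by truncation. Taking the supremum gives the second bound. Integrating against $\rho_{t_0}$, resp. $\rho_T$, gives the third.
\end{proof}

The next lemma says that the Green function has at most a logarithmic singularity. It is proved in Section \ref{sec:app}.

\begin{lemma}\label{green}
If $|f(t,y)|\le\psi(y)\one_{t\le t_1}$ with $t_1\le T$, then
\[
\|f\|_*\le C_T\sup_{a\in\R}\int_{-2\sqrt T}^{2\sqrt T}\psi(b)\Big[1+\sqrt{(4t_1-b^2)_+}\,\log\Big(2+\frac1{|a-b|}\Big)\Big]db .
\]
\end{lemma}

\section{The free case: Feynman--Kac formula}\label{sec:FK}

\subsection{The formula}

Let $V$ be a real bounded Borel function on $\Omega$. Set $A_t=\int_{t_0}^tV_s(S_s)ds$ and $A=A_T$, and let $J$ be the convex hull of the spectrum of $A$. The integral form of (\ref{system0}) is
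\begin{equation}\label{system}
\begin{gathered}
f^+=V+\Gamma_g(v),\qquad f^-=V+\Gamma_g(u),\\
\text{where}\quad v=\G^+f^+,\quad u=\G^-f^-,\quad g=(z-u-v)^{-1}.
\end{gathered}
\end{equation}

\begin{theorem}\label{FK}
\begin{enumerate}
\item For $|z|>24\|V\|_*$, the system (\ref{system}) has exactly one solution with $\|f^\pm\|_\pm\le2\|V\|_*$.
\item We have $\|A\|\le24\|V\|_*$.
\item The functions $u_t,v_t,g_t\in L^\infty(\rho_t)$ extend holomorphically to $z\in\C\setminus J$. They still solve (\ref{system}), with $f^\pm\in L^1(m)$, and for every $t\in[t_0,T]$
\begin{align}
\tau\big((z-A)^{-1}\,|\,\F_t\big)&=\big(z-A_t-v_t(S_t)\big)^{-1},\label{FK1}\\
\tau\big((z-A)^{-1}\,|\,S_t\big)&=g_t(S_t).\label{FK2}
\end{align}
\end{enumerate}
\end{theorem}

Operator-valued subordination \cite{Bi,BMS} predicts the shape of (\ref{FK1}). The point of the theorem is the closed system which determines $v$. Statement 2 is a free counterpart of Khasminskii's lemma.

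\medskip
\noindent Examples:

1) For $V=y$ and $t_0=0$, let $G=\tau((z-A)^{-1})$. Then $v_t(y)=(T-t)y+G(T-t)^3/3$, and (\ref{FK1}) at $t=0$ reads $G=(z-GT^3/3)^{-1}$. This is the semi-circle law of variance $T^3/3$.

2) The process $\e^{-s/2}S_{\e^s}$ has the law of the moving average of $dS$ with kernel $\e^{-s/2}\one_{s\ge0}$. For this kernel, which is not compactly supported, the theorem gives at fixed $\ve$ the law of the functionals of small increments considered in \cite{DR}, for all bounded Borel test functions.

\begin{proof}
\underline{Step 1: the fixed point.} The argument is modelled on the one for quadratic backward equations with small data \cite{Te}. Let $\kappa\ge\|V\|_*$ and $|z|>24\kappa$. Let $\Psi(f^+,f^-)$ be the pair of right-hand sides in (\ref{system}), and give $K_+\times K_-$ the maximum norm. On the ball of radius $2\kappa$ we have $|g|\le1/(20\kappa)$. Lemma \ref{energy} and Cauchy--Schwarz give
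\[
\|\Gamma_g(\G^\pm f,\G^\pm h)\|_\pm\le2\|g\|_\infty\|f\|_\pm\|h\|_\pm .
\]
So $\Psi$ preserves this ball. Writing $\Gamma_g(v)-\Gamma_{g'}(v')=\Gamma_g(v-v',v+v')+\Gamma_{g-g'}(v')$, we see that its Lipschitz constant there is at most $\frac25+\frac1{25}<\frac12$. This proves 1.

The iterates are holomorphic in $1/z$, so $f^\pm=\sum_{k\ge0}f^{\pm,(k)}z^{-k}$. Since $g=O(z^{-1})$, the coefficients are determined recursively from $f^{\pm,(0)}=V$. In Steps 2 and 3, all identities are read coefficient by coefficient.

\medskip
\noindent\underline{Step 2: polynomial $V$.} All coefficients now belong to $\mathcal P$. We first derive an equation for $g$. From $\nabla g=(g\otimes g)\nabla(u+v)$ and (\ref{system}),
\[
\cJ g=g^2\big[\cJ(u+v)+\Gamma_g(u+v)\big],\qquad
\cX g=g^2\big[\cJ(u-v)+\Gamma_g(u)-\Gamma_g(v)\big].
\]
Therefore
\[
D^-g=2g^2\big[\cJ v+\Gamma_g(v,u+v)\big]=2g(y)\ \mathrm{p.v.}\!\int\frac{v(y')-v(y)}{(y'-y)^2}\,g(y')\rho_t(dy').
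\]
Let $\psi$ be smooth with $D^+\psi=0$. Then $\frac d{dt}\rho_t(g\psi)=-\rho_t(\psi D^-g)$, and symmetrizing in $(y,y')$ gives
\begin{equation}\label{weak}
\rho_t(g_t\psi_t)=\rho_{t_0}(g_{t_0}\psi_{t_0})+\int_{t_0}^tds\iint\nabla v_s\nabla\psi_s\,d(g_s\rho_s)^{\otimes2}.
\end{equation}

Let $M_t=(z-A_t-v_t(S_t))^{-1}$. Define the measure $\gamma_t$ by $\gamma_t(\psi)=\tau(M_t\psi(S_t))$, and set $\Theta_t=\gamma_t-g_t\rho_t$. Since $u_{t_0}=0$, we have $\Theta_{t_0}=0$. We apply the free It\^o formula \cite{BS}, whose rule is $dS\,B\,dS=\tau(B)dt$. With the notation $(a\otimes b)\#dS=a(S_t)\,dS\,b(S_t)$,
\[
d\big(A_t+v_t(S_t)\big)=\nabla v\#dS-\Gamma_g(v)(S_t)dt,\qquad(\nabla v\#dS)M(\nabla v\#dS)=\Gamma_\gamma(v)(S_t)dt .
\]
Hence
\begin{equation}\label{dM}
dM=M(\nabla v\#dS)M+M\,\Gamma_\Theta(v)(S_t)\,M\,dt .
\end{equation}
For functions $a,b,c,d$ of $S_t$ we have $\tau(Ma\,dS\,bMc\,dS\,d)=\gamma(bc)\gamma(ad)dt$. So the bracket of $M$ and $\psi_t(S_t)$ contributes $\iint\nabla v\nabla\psi\,d\gamma^{\otimes2}$ to $\frac d{dt}\gamma_t(\psi_t)$. Take $\psi_t=t^{n/2}U_n^t$ and subtract (\ref{weak}):
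\begin{equation}\label{dTheta}
\frac d{dt}\Theta_t(\psi_t)=\tau\big(M\,\Gamma_\Theta(v)(S_t)\,M\,\psi_t(S_t)\big)+\iint\nabla v\nabla\psi\;d\Theta\otimes d(\gamma+g\rho).
\end{equation}
The series $M$, $\gamma$ and $g$ are $O(z^{-1})$. Thus, if $\Theta=O(z^{-k})$, then (\ref{dTheta}) for all $n$ shows that $\Theta=O(z^{-k-1})$. It follows that $\Theta=0$. By (\ref{dM}), $M$ is a martingale, and $M_T=(z-A)^{-1}$. This proves (\ref{FK1}) and (\ref{FK2}).

\medskip
\noindent\underline{Step 3: bounded $V$.} Let $V_n$ be real polynomials, uniformly bounded on $\Omega$, which converge a.e. to $V$. By Step 1, each coefficient $f_n^{\pm,(k)}$ is bounded in $K_\pm$ uniformly in $n$.

Suppose that $f_n^{\pm,(j)}\to f^{\pm,(j)}$ in $L^1(m)$ for $j<k$. Then $u_n^{(j)}$ and $v_n^{(j)}$ converge boundedly in every $L^1(\rho_t)$. By Lemma \ref{energy}, their difference quotients converge in $L^2(dt\,\rho_t^{\otimes2})$. The recursion then gives the convergence for $j=k$.

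Also $\int_{t_0}^tV_n(s,S_s)ds\to A_t$ in $L^2(\tau)$, with bounded norms. So (\ref{FK1}), (\ref{FK2}) and (\ref{weak}) hold for $V$ when $|z|$ is large. In particular the Cauchy transform of $A$ equals $\rho_T(g_T)$, which is holomorphic for $|z|>24\|V\|_*$. This proves 2.

\medskip
\noindent\underline{Step 4: continuation.} For $z\notin J$, the numerical range of $(z-A)^{-1}$ lies in a closed half-plane not containing $0$. The same holds for its conditional expectations, which therefore have locally bounded inverses.

Put $M_t=\tau((z-A)^{-1}|\F_t)$. The holomorphic function $z-A_t-M_t^{-1}$ lies in the von Neumann algebra of $S_t$ for large $z$, hence for all $z\notin J$. This extends $v$. Formula (\ref{FK2}) extends $g$, and we put $u=z-v-1/g$.

We claim that $\nabla v$ and $\nabla g$ are bounded in $L^2(dt\,\rho_t^{\otimes2})$, locally uniformly in $z$. Write $v_t=\sum c_n(t)U^t_n$. The squared distance from $v_t(S_t)$ to $L^2(\F_{t-\ell})$ is
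\[
\sum_n\big(1-(1-\ell/t)^n\big)|c_n(t)|^2\le C\|M_t-M_{t-\ell}\|_2^2+C\ell^2 .
\]
Martingale increments are orthogonal, so the integral in $t$ of the right side is $O(\ell)$. We divide by $\ell$, let $\ell\to0$ and use (\ref{Dirichlet}). This gives the claim for $v$.

By (\ref{Mehler}), the map $c\mapsto\int c(t)U_n^t(S_t)\,dt/t$ from $L^2(dt/t)$ to $L^2(\tau)$ has squared norm at most $4/n$, and different $n$ give orthogonal ranges. By duality,
\[
\sum_nn\int\big|\tau\big(M_TU_n^t(S_t)\big)\big|^2\,\frac{dt}t\le4\|M_T\|_2^2 ,
\]
which is the claim for $g$. The same bound follows for $u$.

The maps $z\mapsto\nabla u,\nabla v$ are thus locally bounded in $L^2$. They are holomorphic when tested against bounded functions vanishing near the diagonal, hence holomorphic. So $V+\Gamma_g(v)$ and $V+\Gamma_g(u)$ are holomorphic in $L^1(m)$, and (\ref{system}) extends to $\C\setminus J$.
\end{proof}

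\subsection{A comparison principle}

Sharp norm bounds require values of $z$ beyond the range of the contraction. They come from supersolutions.

\begin{proposition}\label{comp}
Let $t_0>0$, $z\in\R$, and let $V$ be real and continuous. Let $u,v$ be real and smooth on $[t_0,T]\times\R$. Assume that, on $\Omega$, $z-u-v>0$ and
\[
D^+v+V+\Gamma_g(v)\le0,\qquad D^-u+V+\Gamma_g(u)\le0,\qquad\text{where } g=(z-u-v)^{-1}.
\]
Then $u_{t_0}(S_{t_0})+A+v_T(S_T)\le z$.
\end{proposition}

The proof uses the following lemma, which adapts the Fock space argument of Lehner \cite{Le}.

\begin{lemma}\label{glue}
Let $\cB_1,\cB_2$ be von Neumann subalgebras, free with amalgamation over a common subalgebra $\cB_0$. Let $X\in\cB_1$, $Y\in\cB_2$ and $g\in\cB_0$ be positive and invertible, with $\tau(X^{-1}|\cB_0)\le g$ and $\tau(Y^{-1}|\cB_0)\le g$. For $\delta>0$, put $Z=X+Y-g^{-1}+\delta$. Then $Z\ge\delta$ and $\tau(Z^{-1}|\cB_2)\le Y^{-1}$.
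\end{lemma}

\begin{proof}
Decompose $L^2(\cB_1\vee\cB_2)=L^2(\cB_0)\oplus H_1\oplus H_2$, where $H_i$ is spanned by the alternating products of $\cB_0$-centered elements whose first factor is in $\cB_i$. The projection $p_i$ on $H_i$ commutes with left multiplication by $\cB_0$. A centered element of $\cB_i$ maps $H_i^\perp$ into $H_i$. Hence
\[
(1-p_1)X^{-1}(1-p_1)=\tau(X^{-1}|\cB_0)(1-p_1)\le g(1-p_1).
\]
So $X^{-1/2}g^{-1/2}(1-p_1)$ is a contraction. So is its adjoint, which means that $X\ge g^{-1}(1-p_1)$. Likewise $Y\ge g^{-1}(1-p_2)\ge g^{-1}p_1$.

The projection $p$ on $L^2(\cB_2)$ commutes with $Y$, and $pp_1=0$. Compressing by $1-p$ gives $Y(1-p)\ge g^{-1}p_1$. Adding the bound on $X$, we get $Z\ge Yp+\delta$. Therefore $pZ^{-1}p\le Y^{-1}p$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{comp}]
Fix $\delta>0$. For $t=s+\ell$, set
\[
Y_{s,t}=z-u_s(S_s)-(A_t-A_s)-v_t(S_t)+\delta\ell=g_s(S_s)^{-1}-\Xi .
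\]
The increment $S_t-S_s$ has norm $2\sqrt\ell$ and is free from $S_s$. Taylor's formula for the smooth functional calculus gives $\|\Xi\|=O(\sqrt\ell)$ and, in norm and uniformly in $s$,
\[
\tau(\Xi|S_s)=\ell(D^+v+V-\delta)+o(\ell),\qquad\tau\big(\Xi\,g_s(S_s)\,\Xi\,|\,S_s\big)=\ell\,\Gamma_g(v)+o(\ell).
\]
Expanding the inverse to second order, we get for small $\ell$
\[
\tau(Y_{s,t}^{-1}|S_s)=g_s+\ell g_s^2\big(D^+v+V+\Gamma_g(v)-\delta\big)+o(\ell)\le g_s .
\]
In the other direction, $S_s-\frac stS_t$ is semi-circular of variance $\ell s/t$ and free from $S_t$. The same computation with $u$ and $D^-$ gives $\tau(Y_{s,t}^{-1}|S_t)\le g_t$.

Take a subdivision $t_0<\dots<t_n=T$ of step $\ell$, and define
\[
X_1=Y_{t_0,t_1},\qquad X_{k+1}=X_k+Y_{t_k,t_{k+1}}-g_{t_k}(S_{t_k})^{-1}+\delta\ell .
\]
The increments after $t_k$ are free from $\F_{t_k}$. So the past and the future at $t_k$ are free with amalgamation over the algebra of $S_{t_k}$. By Lemma \ref{glue} and induction, $X_k$ is positive and invertible, and $\tau(X_k^{-1}|S_{t_k})\le g_{t_k}$. The sum telescopes:
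\[
0\le X_n\le z-u_{t_0}(S_{t_0})-A-v_T(S_T)+2\delta T .
\]
It remains to let $\delta\to0$.
\end{proof}

\section{The free case: local time}\label{sec:LT}

Recall (\ref{Leta}) and (\ref{nu}), and that $\sigma=\log(1/\eta)$.

\begin{theorem}\label{free}
Let $|x|<2$. For every continuous $F$ on $[0,\infty)$ with $|F(\lambda)|\le C\lambda$,
\begin{equation}\label{freelaw}
\lim_{\eta\to0}\sigma\,\tau\big(F(L_\eta(x)/\sigma)\big)=\nu_x(F).
\end{equation}
Moreover
\begin{equation}\label{freenorm}
\lim_{\eta\to0}\sigma^{-1}\|L_\eta(x)\|=\frac\e\pi\sqrt{4-x^2}.
\end{equation}
\end{theorem}

\begin{remark}
By (\ref{freenorm}), the moments converge too. At $x=0$ this reads
\[
\tau\big(L_\eta(0)^k\big)\sim\frac{k^{k-2}}{k!}\Big(\frac2\pi\Big)^k\sigma^{k-1}.
\]
An exponential law would give $k!\,2^{1-k}$ in place of $k^{k-1}/k!$ in (\ref{Lambert}). The two sequences agree for $k\le3$, where every product can be time-ordered under the trace, and differ for $k=4$.
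\end{remark}

\begin{corollary}
For $|x|<2$, $L_\eta(x)$ tends to $0$ in measure, while $\tau(L_\eta(x))\to\int_0^1\rho_t(x)dt>0$. If $\ell:\R\to L^1(\tau)$ is positive and Bochner integrable, and $\int_I\ell(x)dx\le\int_0^1\one_I(S_t)dt$ for all intervals $I$, then $\ell=0$ a.e.
\end{corollary}

\begin{proof}
For each $a>0$, (\ref{freelaw}) gives $\limsup\tau(L_\eta(x)\wedge1)\le\nu_x(\lambda\wedge a)$, and this tends to $0$ with $a$. The limit of the trace is the case $F(\lambda)=\lambda$. Finally, $X\mapsto\tau(X\wedge1)$ is increasing and $L^1$-continuous. So $\tau(\ell(x)\wedge1)=0$ at every Lebesgue point $x\ne\pm2$ of $\ell$.
\end{proof}

\subsection{A regularized functional}\label{sec:reg}

Fix $x$ and a small $\delta>0$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[x^2/4+\delta,1]$, and supported in $(t_0,1+\delta)$ for some $t_0>x^2/4$. We take $T=2$.

Let $\phi$ be the convolution of the uniform density on $[-1-\delta,1+\delta]$ with the Cauchy density of parameter $\delta^2$. It is a probability density, and
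\begin{equation}\label{major}
\tfrac12\one_{[-1,1]}\le\tfrac{1+\delta}{1-\delta}\,\phi .
\end{equation}
Set
\begin{equation}\label{defV}
V(t,y)=\frac{\chi(t)}{\sigma\eta}\,\phi\Big(\frac{y-x}\eta\Big),\qquad
\theta(t)=\frac{\chi(t)}\pi\sqrt{4t-x^2},\qquad\omega(y)=\frac1{|y-x|+\eta},
\end{equation}
and $A=\int_0^2V_t(S_t)dt$. Thus $V_t$ is the average of $-\frac{\chi(t)}{\pi\sigma}\im r_\zeta$ over the points $\zeta=x+\eta(a+i\delta^2)$, $|a|\le1+\delta$. In this subsection the constants may depend on $x,\delta,\chi$, but not on $\eta$. We have $0\le V\le C\eta\omega^2/\sigma$.

The following lemma is proved in Section \ref{sec:app}.

\begin{lemma}\label{pot}
The functions $h^\pm=\G^\pm V$ extend smoothly to $[t_0,2]\times\R$. Uniformly on $\Omega$, for $j=2,3$,
\[
h^\pm_t(y)=\frac{\theta(t)}{2\sigma}\log\omega(y)+O(\sigma^{-1}),\qquad
\int\frac{|h_t^\pm(y')-h_t^\pm(y)|^j}{(y'-y)^2}\rho_t(dy')\le C\sigma^{-j}\omega(y).
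\]
\end{lemma}

In particular $\|V\|_*\le\kappa$ for some $\kappa$ independent of $\eta$.

\begin{proposition}\label{reg}
We have $\limsup_{\eta\to0}\|A\|\le\e\max\theta$ and, for every $k\ge1$,
\[
\lim_{\eta\to0}\sigma\,\tau(A^k)=\frac{k^{k-1}}{k!}\int\theta(t)^k\,\frac{dt}{2t}.
\]
\end{proposition}

\begin{proof}
\underline{An approximate solution.} Let $\mathsf T(s)=\sum_{k\ge1}k^{k-1}s^k/k!$, which solves $\mathsf T=s\,\e^{\mathsf T}$ for $0\le s<1/\e$. Fix a real $z>\e\max\theta$ and set
\[
\alpha(t)=\frac2z\,\e^{\mathsf T(\theta(t)/z)},\qquad\Phi(t,h)=\frac z2\big(1-\e^{-\alpha(t)h}\big),\qquad
\tilde v=\Phi(t,h^+),\quad\tilde u=\Phi(t,h^-).
\]
Since $\alpha\theta/2=\mathsf T(\theta/z)$, we have $\partial_h\Phi=\e^{\alpha(\theta/2-h)}$. By Lemma \ref{pot}, $h^+-h^-=O(\sigma^{-1})$, so
\begin{equation}\label{gtilde}
\tilde g:=\frac1{z-\tilde u-\tilde v}=\frac{2/z}{\e^{-\alpha h^+}+\e^{-\alpha h^-}}=\frac{\e^{\alpha h^\pm}}z\big(1+O(\sigma^{-1})\big).
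\end{equation}
The same lemma gives
\begin{equation}\label{hbounds}
0\le h^\pm\le C\sigma^{-1}\omega^{1/2},\qquad|\theta/2-h^\pm|\le C\sigma^{-1}(\eta\omega)^{-1/2}.
\end{equation}

Write $h=h^+$ and $\xi=\alpha\,(h(y')-h(y))$, which is bounded. Since $D^+h=-V$, formulas (\ref{defL}) and (\ref{gtilde}) give
\begin{align*}
D^+\tilde v+V+\Gamma_{\tilde g}(\tilde v)={}&\partial_t\Phi+(1-\partial_h\Phi)V\\
&+\frac z2\e^{-\alpha h(y)}\int\Big[1-\e^{-\xi}-\xi+\tfrac12(1-\e^{-\xi})^2\e^\xi\big(1+O(\sigma^{-1})\big)\Big]\frac{\rho_t(dy')}{(y'-y)^2}.
\end{align*}
The bracket equals $\sinh\xi-\xi+O(\xi^2/\sigma)$, so the quadratic terms cancel to leading order. By Lemma \ref{pot}, the integral is $O(\sigma^{-3}\omega)$. The first two terms are bounded by (\ref{hbounds}), since $|\partial_t\Phi|\le Ch$. The computation for $\tilde u$ is identical. Hence
\begin{equation}\label{resid}
|D^+\tilde v+V+\Gamma_{\tilde g}(\tilde v)|\le\mathcal R,\qquad|D^-\tilde u+V+\Gamma_{\tilde g}(\tilde u)|\le\mathcal R,
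\end{equation}
where
\[
\mathcal R=C_z\big(\sigma^{-1}\omega^{1/2}+\sigma^{-2}\eta^{1/2}\omega^{3/2}+\sigma^{-3}\omega\big).
\]
Lemma \ref{green} gives $\|\omega^{1/2}\|_*\le C$, $\|\eta^{1/2}\omega^{3/2}\|_*\le C\sigma$ and $\|\omega\|_*\le C\sigma^2$. So $\|\mathcal R\|_*=O(\sigma^{-1})$.

\medskip
\noindent\underline{The norm.} By (\ref{resid}), Proposition \ref{comp} applies to $V-\mathcal R$, and $\tilde u_{t_0}=\tilde v_T=0$. With statement 2 of Theorem \ref{FK}, we get $0\le A\le z+24\|\mathcal R\|_*$. This proves the first assertion.

\medskip
\noindent\underline{The moments.} Let $\tilde f=(-D^+\tilde v,-D^-\tilde u)$. By (\ref{Dynkin}), its potentials are $\tilde v$ and $\tilde u$. So (\ref{resid}) says that $\Psi(\tilde f)-\tilde f=O(\sigma^{-1})$ in $K_+\times K_-$.

For large $z$ we have $|\partial_h\Phi|\le\e$ and $\tilde g\le C/z$, with $C$ independent of $z$ and $\eta$. Lemma \ref{energy} then bounds the norm of $\Psi(\tilde f)$ by $\kappa+C/z$. Hence, for each large $z$, $\tilde f$ lies in the ball of radius $2\kappa$ when $\eta$ is small. As $\Psi$ is a $\frac12$-contraction there, the true solution is $\tilde f+O(\sigma^{-1})$. With (\ref{gtilde}) and (\ref{hbounds}), this gives
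\[
g=\tilde g+O(\sigma^{-1})=z^{-1}\e^{\mathsf T(\theta/z)}+O\big(\sigma^{-1}(\eta\omega)^{-1/2}\big).
\]
Now $\sigma\rho_t(V_t)\to\chi(t)\rho_t(x)=\theta(t)/2t$ and $\int\eta^{1/2}\omega^{3/2}dy=O(1)$. By (\ref{FK2}),
\[
\sigma\,\tau\big(A(z-A)^{-1}\big)=\sigma\int Vg\,dm\longrightarrow\int\frac{\theta}{z}\e^{\mathsf T(\theta/z)}\frac{dt}{2t}=\int\mathsf T\big(\theta(t)/z\big)\frac{dt}{2t}.
\]
The left side is the Cauchy transform of a positive measure on $[0,24\kappa]$ of bounded mass. Its convergence for all large real $z$ implies that of its coefficients in $1/z$.
\end{proof}

\subsection{Proof of Theorem \ref{free}}

Let $\nu^\delta(F)=\iint F(\theta(t)\lambda)\Lambda(d\lambda)\frac{dt}{2t}$. By Proposition \ref{reg} and (\ref{Lambert}), $\sigma\tau(F(A))\to\nu^\delta(F)$ for $F\in C_c^\infty(0,\infty)$. From (\ref{major}) and $\rho_t\le t^{-1/2}$, we get, with $C$ independent of $\delta$,
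\[
\limsup_{\eta\to0}\tau|L_\eta(x)-\sigma A|\le C\sqrt\delta,\qquad|\nu^\delta(F)-\nu_x(F)|\le C\|F'\|_\infty\sqrt\delta .
\]
Differentiating along the segment between two self-adjoint elements $X$ and $Y$ gives
\begin{equation}\label{lip}
|\tau F(X)-\tau F(Y)|\le\min\Big\{\|F'\|_\infty\,\tau|X-Y|,\ \|F''\|_\infty\|X-Y\|_2\big(\|X\|_2+\|Y\|_2\big)\Big\}.
\end{equation}
Letting $\delta\to0$ proves (\ref{freelaw}) for these $F$. It also holds for $F(\lambda)=\lambda$, where the limit is $\int_0^1\rho_t(x)dt=\int\lambda\,d\nu_x$. So no part of the first moment escapes to $0$ or $\infty$, and (\ref{freelaw}) holds in general.

The support of $\nu_x$ reaches $\frac\e\pi\sqrt{4-x^2}$, which gives the lower bound in (\ref{freenorm}). For the upper bound, (\ref{major}) gives
\[
L_\eta(x)\le\frac{1+\delta}{1-\delta}\,\sigma A+\frac1{2\eta}\int_0^{x^2/4+\delta}\one_{[x-\eta,x+\eta]}(S_t)\,dt .
\]
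By statement 2 of Theorem \ref{FK} and Lemma \ref{green}, the last term has norm at most $C(1+\sigma\sqrt{\delta+\eta})$, with $C$ absolute. We apply Proposition \ref{reg}, and let $\eta\to0$ and then $\delta\to0$. \qed

\section{Matricial case: crossings}\label{sec:cross}

From now on $W$ is a bilateral $N\times N$ Hermitian Brownian motion with $\E|W_{ij}(t)|^2=|t|/N$, and $\tr=N^{-1}\Tr$.

For $t>0$ its eigenvalues $\lambda_i(t)$ are distinct, so the eigenprojectors $\Pi_i(t)$ are continuous. The $\lambda_i$ are continuous semimartingales with bracket $t/N$ and absolutely continuous drift \cite[Sec.~4.3]{AGZ}. They therefore have jointly continuous occupation densities $\ell_i^x(t)$ \cite[Ch.~VI]{RY}. It follows that
\[
L^N(x):=\sum_i\int_0^1\Pi_i(t)\,d\ell_i^x(t)=\lim_{\eta\to0}\frac1{2\eta}\int_0^1\one_{[x-\eta,x+\eta]}(W_t)\,dt
\]
is a continuous density of the matrix-valued occupation measure.

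Define $W_\ve$ by (\ref{smooth}). Let $C_\ve(x)$ be the sum, over $t\in[0,1]$, of the orthogonal projections on $\ker(W_\ve(t)-x)$. Wschebor's argument gives the following version of Theorem \ref{W}.

\begin{proposition}
For fixed $N$ and bounded continuous $f$, in probability,
\[
\lim_{\ve\to0}\frac1{\|\varphi\|_2}\sqrt{\frac{\pi N\ve}2}\int f(x)C_\ve(x)\,dx=\int f(x)L^N(x)\,dx .
\]
\end{proposition}

\begin{proof}
The process $Z^\ve_t=\sqrt\ve\,W_\ve'(t)/\|\varphi\|_2$ is the one studied in \cite[Sec.~4]{DR}. Its marginals have the law of $W_1$, and its range of dependence is $O(\ve)$. The eigenvalues $\lambda_i^\ve$ of $W_\ve$ are Lipschitz, and simple for a.e. $t$. With $\Pi_i^\ve$ the eigenprojectors, the area formula gives
\[
\frac{\sqrt\ve}{\|\varphi\|_2}\int fC_\ve\,dx=\sum_i\int_0^1f(\lambda_i^\ve)\,\big|\Tr(\Pi_i^\ve Z^\ve_t)\big|\,\Pi_i^\ve\,dt .
\]
By Cauchy--Schwarz, we may replace $(\lambda_i^\ve,\Pi_i^\ve)$ by $(\lambda_i,\Pi_i)$ and freeze the latter on a fine grid, with an arbitrarily small error in $L^1$.

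For a fixed projection $\Pi$ of rank one, $\int_a^b|\Tr(\Pi Z_t^\ve)|dt$ has mean $(b-a)\sqrt{2/(\pi N)}$ and variance $O(\ve)$. It is Lipschitz in $\Pi$, with a constant bounded in $L^1$. So it converges in probability uniformly in $\Pi$. The limit of the sum is therefore $\sqrt{2/(\pi N)}\int_0^1f(W_t)dt$.
\end{proof}

\section{Matricial case: asymptotics $N\to\infty$}\label{sec:N}

\begin{theorem}\label{matrix}
Let $|x|<2$. For every continuous $F$ on $[0,\infty)$ with $|F(\lambda)|\le C\lambda$,
\[
\lim_{N\to\infty}\log N\;\tr F\big(L^N(x)/\log N\big)=\nu_x(F)\qquad\text{in probability.}
\]
In particular, for $a>0$, the number of eigenvalues of $L^N(x)$ above $a\log N$, divided by $N/\log N$, converges in probability to $\nu_x((a,\infty))$.
\end{theorem}

\begin{remark}
This gives the lower bound in the matrix analogue of (\ref{freenorm}). We do not prove the upper bound.
\end{remark}

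We use three known facts on the GUE. The first two follow from the Christoffel--Darboux formula and the Plancherel--Rotach asymptotics \cite{AGZ,PS}. The third is the rigidity theorem of \cite{EYY}.
\begin{itemize}
\item[(G1)] The mean spectral density $\rho^N_t$ of $W_t$ is continuous, bounded by $C/\sqrt t$, and converges pointwise to $\rho_t$.
\item[(G2)] The eigenvalues of $W_t$ form a determinantal process with a projection kernel $K$. For $y,y'$ in a compact part of the bulk, $|K(y,y')|\le C(|y-y'|+1/N)^{-1}$ and $\int_{|w-y|\ge c}K(y,w)^2dw\le C_c$.
\item[(G3)] Let $\Delta_t$ be the Kolmogorov distance between the empirical spectral measure $\mu_t^N$ of $W_t$ and $\rho_t$. Its law does not depend on $t>0$, and $\mathbb P(\Delta_t>N^{a-1})=O(N^{-p})$ for all $a,p>0$.
\end{itemize}

\subsection{Mesoscopic windows}

Fix $\beta\in(0,1)$ and take $\eta=N^{\beta-1}$. With $V$ as in (\ref{defV}), set $A_t^N=\int_0^tV_s(W_s)ds$ and $A^N=A_2^N$. We write $X\prec Y$ if $\|X\|_{L^p}\le C_{p,a}N^aY$ for all $p\ge1$ and $a>0$, uniformly in the time and spectral parameters.

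\begin{proposition}\label{meso}
For every $k$, $\ \tr(A^N)^k-\tau(A^k)\prec(N\eta)^{-1}$.
\end{proposition}

We repeat Step 2 of the proof of Theorem \ref{FK} in dimension $N$. The test functions are resolvents moving along characteristics, as in \cite{HL,SW}.

\medskip
\noindent\underline{Admissible poles.} Write $\iota_\zeta=|\im\zeta|$ and $R_\zeta=r_\zeta(W_t)$. With $t_0$ as in Sec.~\ref{sec:reg}, call $\zeta$ \emph{admissible at time} $t\in[0,2]$ if
\[
c\big(|\re\zeta-x|+\eta+(t_0-t)_+\big)\le\iota_\zeta\le1/c .
\]
Here $c>0$ does not depend on $N$. It may decrease finitely many times, and every estimate is claimed for every $c$.

For such a $\zeta$, either $\iota_\zeta$ is bounded below, or $\re\zeta$ is well inside the support of $\rho_t$. So $|G_t(\zeta)|\le C$ and $|\im G_t(\zeta)|\ge1/C$. Also $|\tr R_\zeta-G_t(\zeta)|\le\pi\Delta_t/\iota_\zeta$. With (G3), we obtain
\begin{equation}\label{res}
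\tr R_\zeta-G_t(\zeta)\prec\frac1{N\eta},\quad\ \tr|R_\zeta|\prec1,\quad\ \tr|R_\zeta|^2\prec\iota_\zeta^{-1},\quad\ \rho_t(|r_\zeta|^2)\le C\iota_\zeta^{-1}.
\end{equation}

Call \emph{mixture} a function $\int r_\zeta\,\mu(d\zeta)$, where $\mu$ is a complex measure on admissible points. Its \emph{mass} is the total variation of $\mu$. We need two properties.

(a) If $\zeta$ is admissible at time $t$ and $s\le t$, then $\zeta_s=\zeta-(t-s)G_t(\zeta)$ is admissible at time $s$, and $\iota_{\zeta_s}\ge(\eta+t-s)/C$. Since $\cL r_w=G_s(w)r_w^2$ and $G_s(\zeta_s)=G_t(\zeta)$, we have $D^+r_{\zeta_s}=0$ on all of $\R$. So, if each $f_t$ is a mixture of mass at most $Q$, then by (\ref{char})
\begin{equation}\label{n}
(\G^+f)_t=\int r_w\,n_t(dw),\qquad\int\iota_w^{-1}|n_t|(dw)\le CQ\log N,
\end{equation}
and $D^+\G^+f=-f$ on $\R$.

(b) If $\zeta$ and $w$ are admissible, then $r_\zeta r_w$ is a mixture of mass at most $C/(\iota_\zeta+\iota_w)$. To see this, assume $\iota_\zeta\ge\iota_w$. If $|\zeta-w|\ge\iota_\zeta/4$, use partial fractions. Otherwise, use Cauchy's formula on the circle of radius $\iota_\zeta/2$ around $\zeta$.

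Finally, let $\cL^N$ be the operator (\ref{defL}) with $\mu_t^N$ in place of $\rho_t$. Since $dW\,B\,dW=\tr(B)dt$, it is the operator appearing in It\^o's formula for $W$, and
\begin{equation}\label{LN}
(\cL^N-\cL)r_w=\big(\tr R_w-G_t(w)\big)\,r_w^2 .
\end{equation}

\begin{lemma}\label{apriori}
$\sup_t\|A_t^N\|\prec1$.
\end{lemma}

\begin{proof}
Let $f=-\sum_j\im r_{x+i2^j\eta}$, the sum being over $j\ge0$ with $2^j\eta\le1$, and let $B=\int_{t_0}^2f(W_t)dt$. On $\R$ we have $0\le V\le C\omega\le C(1+f)$, so it suffices to bound $\|B\|$.

On $[t_0,2]$, the function $h=\G^+f$ satisfies (\ref{n}) with $Q=C\log N$. It\^o's formula gives
\[
B=h_{t_0}(W_{t_0})+Y_2+\int_{t_0}^2(\cL^N-\cL)h_t(W_t)\,dt,\qquad Y_t=\int_{t_0}^t\nabla h\#dW .
\]
The Hermitian martingale $Y$ has bracket $\langle Y\rangle=\int\Gamma_{\mu_t^N}(h)(W_t)dt$.

For admissible $w$ we have $|r_w|^2\le C\omega/\iota_w$ on $\R$, and $\nabla r_w=r_w\otimes r_w$. Consider a time at which $\Delta_t\le N^{-\beta/2}\eta$. Then $\tr|R_w|^2\le C/\iota_w$, and (\ref{LN}), (\ref{n}) and Minkowski's inequality give
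\[
|(\cL^N-\cL)h|\le CN^{-\beta/2}(\log N)^2\,\omega,\qquad\Gamma_{\mu^N_t}(h)\le C(\log N)^4\,\omega .
\]
All the integrands are bounded by a fixed power of $N$. By (G3), the other times therefore contribute at most $1$, outside an event whose probability is smaller than any power of $N$.

Next we use the matrix Freedman inequality (cf. \cite{Tr}). The second derivative of $\Tr\e^X$ in a Hermitian direction $H$ is at most $\Tr(\e^XH^2)$. So $\Tr\exp(sY-s^2\langle Y\rangle/2)$ is a supermartingale for every real $s$, and
\[
\mathbb P\big(\|Y_2\|\ge a,\ \|\langle Y\rangle_2\|\le b\big)\le2N\e^{-a^2/2b}.
\]
A union bound over dyadic $b$ gives $\|Y_2\|\le\log N\,(1+\|\langle Y\rangle_2\|)^{1/2}$ outside an event of the same kind. Outside both events,
\[
\|B\|\le C(\log N)^3(1+\|B\|)^{1/2}+o(1)\|B\| ,
\]
so $\|B\|\le C(\log N)^6$. Since $\|B\|\le C/\eta$ always, the lemma follows.
\end{proof}

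\begin{proof}[Proof of Proposition \ref{meso}]
Let $(u,v,g)$ be the solution of (\ref{system}) on the time interval $[0,2]$, expanded in powers of $1/z$. All statements below concern individual coefficients.

By Lemma \ref{green}, $\|V\|_*\le C$, so the coefficients of $g$ are bounded. Those of $f^+$ are mixtures of mass $\prec1$. Indeed this is true for $V$. If $h=\int r_w\,n(dw)$ and $h'=\int r_w\,n'(dw)$, then
\begin{equation}\label{Gmix}
\Gamma_\gamma(h,h')=\iint\gamma(r_wr_{w'})\;r_wr_{w'}\;n(dw)n'(dw').
\end{equation}
For $\gamma=g\rho_t$, by (b) and (\ref{res}), this is a mixture of mass at most $C\iint(\iota_w\iota_{w'})^{-1}d|n|\,d|n'|$. The claim follows by induction, using (\ref{n}).

Thus $v_t=\int r_w\,n_t(dw)$ with $\int\iota_w^{-1}d|n_t|\prec1$. This extends $v$ to $\R$, where $D^+v+V+\Gamma_g(v)=0$. Define
\[
M_t=\big(z-A_t^N-v_t(W_t)\big)^{-1},\qquad\gamma_t(\psi)=\tr\big(M_t\psi(W_t)\big),\qquad\Theta_t=\gamma_t-g_t\rho_t .
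\]
Then $\Theta_0=0$, and $\|M_t\|\prec1$ by Lemma \ref{apriori}. We prove, by induction on the order in $1/z$, that
\begin{equation}\label{ind}
\Theta_t(r_\zeta)\prec(N\eta)^{-1}\qquad\text{for all $\zeta$ admissible at time $t$.}
\end{equation}

For $s\le t$, put $\psi=r_{\zeta_s}$, $R=\psi(W_s)$ and $\iota=\iota_{\zeta_s}$. The computation of (\ref{dTheta}), with (\ref{weak}), now gives
\begin{align*}
d\Theta_s(\psi)={}&\Big[\tr(M\mathcal EMR)+\big(\tr R-G_s(\zeta_s)\big)\tr(MR^2)\\
&\quad+\int\Theta_s(r_w\psi)\,(\gamma_s+g_s\rho_s)(r_w\psi)\,n_s(dw)\Big]ds+\tr(H\,dW_s),
\end{align*}
where
\[
\mathcal E=\big[(\cL^N-\cL)v+\Gamma_\Theta(v)\big](W_s),\qquad H=RMR+\int R_wMRMR_w\,n_s(dw).
\]
As before, the right side involves only coefficients of $\Theta$ of lower order. For these, (b) gives $\Theta(r_wr_{w'})\prec(N\eta)^{-1}(\iota_w+\iota_{w'})^{-1}$. Hence $\tr|\mathcal E|\prec(N\eta)^{-1}$, by (\ref{res}), (\ref{LN}) and (\ref{Gmix}).

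Since $\|R\|\le\iota^{-1}$, the first drift term is $\prec(N\eta\iota)^{-1}$. So is the second, by (\ref{res}). The third is
\[
\prec\frac1{N\eta}\int\frac{d|n_s|}{(\iota+\iota_w)\sqrt{\iota\,\iota_w}}\prec\frac1{N\eta\iota}.
\]
As $\int_0^t\iota^{-1}ds\le C\log N$, the drift contributes $\prec(N\eta)^{-1}$.

The martingale has bracket $N^{-2}\int\tr(HH^*)ds$, and
\[
(\tr HH^*)^{1/2}\prec\iota^{-3/2}+\iota^{-1}\int\iota_w^{-3/2}d|n_s|\prec\iota^{-1}\eta^{-1/2}.
\]
Since $\int_0^t\iota^{-2}ds\le C/\eta$, the Burkholder--Davis--Gundy inequality shows that it also contributes $\prec(N\eta)^{-1}$. This proves (\ref{ind}).

Finally, take $\psi=1$. The drift reduces to $\tr(M\mathcal EM)$, and $H=\int R_wM^2R_w\,n_s(dw)$. The same bounds give $\Theta_2(1)\prec(N\eta)^{-1}$. By (\ref{FK2}), $\Theta_2(1)=\tr(z-A^N)^{-1}-\tau((z-A)^{-1})$, and the proposition follows.
\end{proof}

\subsection{Microscopic windows}

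Set $B_\eta=\frac1{2\eta}\int\chi(t)\one_{[x-\eta,x+\eta]}(W_t)dt$. Its limit $B_0$ as $\eta\to0$ exists by Sec.~\ref{sec:cross}. The next estimate is of Kipnis--Varadhan type \cite{KV}. It reduces the small scales to the variance of a linear statistic.

\begin{lemma}\label{micro}
There are $C,\eta_0>0$, depending only on $x$ and $\chi$, such that
\[
\E\tr(B_0-B_\eta)^2\le C\log(N\eta)\qquad\text{for } 2/N\le\eta\le\eta_0 .
\]
\end{lemma}

\begin{proof}
By Fatou's lemma, we may replace $B_0$ by $B_{\eta'}$ with $\eta'\le1/N$. Then $B_{\eta'}-B_\eta=\int\chi(t)f'(W_t)dt$. Here $f$ is Lipschitz, supported in $[x-\eta,x+\eta]$, bounded by $1$, and $|f'|\le1/\eta$ outside $[x-1/N,x+1/N]$.

Let $Z_n(t)$ be the component of $f'(W_t)$ in the $n$th Wiener chaos, and $a_n(t)^2=\E\tr Z_n(t)^2$. Mehler's formula gives $|\E\tr Z_n(s)Z_n(t)|\le(s/t)^{n/2}a_n(s)a_n(t)$ for $s\le t$. Since $f'(X)$ is the gradient of $X\mapsto\Tr f(X)$, we also have
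\[
\Var\Tr f(W_t)=t\sum_{n\ge0}\frac{a_n(t)^2}{n+1}.
\]
By Schur's test,
\[
\E\tr(B_{\eta'}-B_\eta)^2\le C\sum_n\frac1{n+1}\int_{t_0}^2a_n(t)^2dt\le C\int_{t_0}^2\Var\Tr f(W_t)\,dt .
\]
By (G2),
\[
\Var\Tr f(W_t)=\frac12\iint\big(f(y)-f(y')\big)^2K(y,y')^2\le C+C\iint\frac{(f(y)-f(y'))^2}{(|y-y'|+1/N)^2}\,dy\,dy'.
\]
The pairs with $|y-y'|\ge\eta$ contribute $O(1)$. So do those for which $[y,y']$ avoids $[x-1/N,x+1/N]$. The remaining pairs contribute at most $C\int_0^\eta(s+1/N)^{-1}ds\le C\log(N\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{matrix}}

Let $F\in C_c^\infty(0,\infty)$ and put $I_N(X)=\log N\,\tr F(X/\log N)$. Take $\eta=N^{\beta-1}$, so that $\sigma=(1-\beta)\log N$. By Propositions \ref{reg} and \ref{meso}, $\sigma\tr(A^N)^k$ converges in probability to the $k$th moment of $\nu^\delta$, for every $k\ge1$. As $\nu^\delta$ has bounded support,
\[
I_N(\sigma A^N)\longrightarrow\frac1{1-\beta}\int F\big((1-\beta)\lambda\big)\,\nu^\delta(d\lambda)\quad\text{in probability.}
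\]

By (G1), (\ref{major}) and Fatou's lemma, with $C$ independent of $\delta$ and $\beta$,
\[
\limsup_N\Big(\E\tr|L^N(x)-B_0|+\E\tr|B_\eta-\sigma A^N|\Big)\le C\sqrt\delta .
\]
Lemma \ref{micro} gives $\E\tr(B_0-B_\eta)^2\le C_\delta\,\beta\log N$. Applied at $\eta_0$, it also bounds $\E\tr B_0^2$, and hence $\E\tr B_\eta^2$, by $C_\delta\log N$. So (\ref{lip}) yields
\[
\limsup_N\E\big|I_N(L^N(x))-I_N(\sigma A^N)\big|\le C\sqrt\delta+C_\delta\sqrt\beta .
\]
Letting $\beta\to0$ and then $\delta\to0$ proves the theorem for $F\in C_c^\infty(0,\infty)$.

By (G1) again, $\limsup\E\tr L^N(x)\le\int_0^1\rho_t(x)dt=\int\lambda\,d\nu_x$. Let $F_0\in C_c^\infty(0,\infty)$ satisfy $0\le F_0(\lambda)\le\lambda$, and put $F_1(\lambda)=\lambda-F_0(\lambda)$. Fatou's lemma gives
\[
\limsup_N\E\big[\log N\,\tr F_1(L^N(x)/\log N)\big]\le\nu_x(F_1),
\]
which can be made arbitrarily small. The result therefore extends to all continuous $F$ with $|F(\lambda)|\le C\lambda$. The last assertion follows because $\nu_x$ has no atoms. \qed

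\section{Appendix: explicit computations}\label{sec:app}

\subsection{Proof of Lemma \ref{green}}

Let $s<t$, $a^2\le4s$ and $b^2\le4t$. Put $p=\sqrt{4s-a^2}$, $q=\sqrt{4t-b^2}$ and $d=b-a$. Stieltjes inversion in (\ref{char}) shows that $P_{s,t}(a,\cdot)$ has density $\frac{(t-s)q}{2\pi Q}$ at $b$, where $Q=|w^2-aw+s|^2$ and $w=\frac{b+iq}2$. The roots of $w^2-aw+s$ are $\frac{a\pm ip}2$, so
\[
16\,Q=\big(d^2+(q-p)^2\big)\big(d^2+(q+p)^2\big),\qquad4(t-s)=q^2-p^2+d(a+b).
\]
Fix $s,a,b$ and use the variable $q$, with $dt=q\,dq/2$. For $q_1=\sqrt{(4t_1-b^2)_+}$,
\[
\int_s^{t_1}\frac{(t-s)q}{2\pi Q}\,dt\le\frac1\pi\int_0^{q_1}\frac{q|q-p|+|d|\,|a+b|}{d^2+(q-p)^2}\,dq\le Cq_1\log\Big(2+\frac1{|d|}\Big)+|a+b| .
\]
This bounds $\|f\|_+$.

The density of $P_{t,s}(b,\cdot)$ at $a$ is $\frac ts\cdot\frac{(t-s)p}{2\pi Q}$. On $s\ge t/2$, the same computation applies with $p$ and $q$ exchanged. On $s\le t/2$, (\ref{Mehler}) and $|U_n|\le n+1$ bound this density by $C\rho_s(a)\le C/\sqrt s$, which is integrable. This bounds $\|f\|_-$. \qed

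\subsection{Proof of Lemma \ref{pot}}

By (\ref{char}), $h_t^\pm(y)$ is the average over $\zeta=x+\eta(a+i\delta^2)$ of
\[
-\frac1{\pi\sigma}\im\int_0^2\frac{c^\pm(s)\,ds}{\zeta+s\,b^\pm(s)-y},
\]
where
\[
c^+(s)=\chi(t+s),\quad b^+(s)=-G_{t+s}(\zeta),\qquad c^-(s)=\frac{t\,\chi(t-s)}{t-s},\quad b^-(s)=\frac1{(t-s)G_{t-s}(\zeta)},
\]
and the integrand is zero where $\chi$ vanishes. This formula is smooth in $(t,y)$.

The functions $c^\pm$ are Lipschitz. As long as $t\pm s\in[t_0,2]$, the functions $b^\pm$ are bounded and Lipschitz, with $\im b^\pm\ge1/C$. So the denominator is comparable to $s+1/\omega(y)$. This gives $|\partial_yh^\pm|\le C\omega/\sigma$. It also shows that replacing $c^\pm(s)$ and $b^\pm(s)$ by their values at $0$ changes the integrand by $O(1)$. The integral is therefore
\[
\frac{\chi(t)}{b^\pm(0)}\log\omega(y)+O(1).
\]
Since $G_t(\zeta)=(x-i\sqrt{4t-x^2})/2t+O(\eta)$, we have $-\im(1/b^\pm(0))=\frac12\sqrt{4t-x^2}+O(\eta)$ for both signs. This is the first estimate.

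Put $\ell=1/\omega(y)$. If $|y'-y|\le\ell/2$, then $|h^\pm(y')-h^\pm(y)|\le C|y'-y|/(\sigma\ell)$. Otherwise, the first estimate gives
\[
|h^\pm(y')-h^\pm(y)|\le\frac C\sigma\Big[1+\log\Big(1+\frac{|y'-y|}\ell\Big)+\log_+\frac\ell{|y'-x|}\Big].
\]
As $\rho_t$ is bounded for $t\ge t_0$, each region contributes at most $C\sigma^{-j}/\ell$. \qed

\subsection{The moments of $\Lambda$}

We have $(\log\lambda)'(\vartheta)=-[(1-\vartheta\cot\vartheta)^2+\vartheta^2]/\vartheta<0$. On the Hankel contour $w=\vartheta\cot\vartheta+i\vartheta$, $|\vartheta|<\pi$, we have $\e^w/w=\lambda(|\vartheta|)$ and $\im(dw/w)=d\vartheta$. Hence, integrating by parts in the last step,
\[
\frac{k^k}{k!}=\frac1{2\pi i}\int\Big(\frac{\e^w}w\Big)^k\frac{dw}w=\frac1\pi\int_0^\pi\lambda(\vartheta)^kd\vartheta=k\int\lambda^k\,\Lambda(d\lambda).
\]
This is (\ref{Lambert}).

\end{document}
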